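# Searching a Graph with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The *randomized search ratio* of a rooted undirected graph measures how quickly a randomized walk can find a treasure hidden at one of the nodes. We ask how much randomness such a walk needs. We show that $O(\log(1/\epsilon))$ fair coin flips suffice to simulate any randomized walk, so that the expected arrival time at every node grows by a factor of at most $1+\epsilon$. The bound is independent of the number of nodes and of the edge lengths. To come within $1+\epsilon$ of the randomized search ratio, $(2+o(1))\log_2(1/\epsilon)$ flips suffice on every graph and are necessary on some graphs, as $\epsilon\to0$.

## 1 Introduction

In the search problem of Koutsoupias, Papadimitriou and Yannakakis [9], an explorer walks through a known weighted graph until she reaches a hidden node. She may choose her walk at random. The *randomized search ratio* is the best bound she can guarantee on her expected arrival time divided by the distance from the start to that node.

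This problem is dual to the minimum latency problem. Arora and Karakostas [2], using an observation of Tardos, turned their latency algorithms into quasipolynomial approximation schemes for the ratio on trees and in Euclidean space. Sitters [14] obtained polynomial time on trees and in the plane. These schemes show that each *walk* may be taken to have a simple structure. The *distribution* over walks comes out of the ellipsoid method, and its support may grow with the graph.

This paper asks how simple the distribution can be. We prove three results for undirected graphs.

- Any distribution over walks can be replaced by a uniform choice among $\mathrm{poly}(1/\epsilon)$ walks, losing a factor $1+\epsilon$ in the expected arrival time at each node (Theorem 1).
- With $b$ random bits one can come within a factor $1+O(b^4\,2^{-b/2})$ of the randomized search ratio (Theorem 2).
- For every large $N$ there is a graph on which every distribution over $N$ walks, uniform or not, loses a factor $1+\Omega(1/\sqrt{N\log N})$ (Theorem 3).

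Thus the worst-case number of bits needed for a $(1+\epsilon)$-optimal search is
$$2\log_2(1/\epsilon)\pm O(\log\log(1/\epsilon)).$$
Both upper bounds are algorithmic when the original distribution is given as an explicit list. The graphs in the lower bound are not trees, and we do not determine the right constant for trees or for Euclidean instances.

The obvious approach is to sample a few walks. However, in a large graph some nodes will be reached late by almost every walk in the sample. Our main idea is to accept this and repair the sample. An unlucky node is served by a detour from a lucky node, along a spanning tree fixed in advance. The cost then depends on the probability that a single node is unlucky, and no union bound over nodes is needed.

**Small supports and barely random algorithms.** On $n$ nodes, Carathéodory's theorem shows that $n$ walks attain the ratio exactly. Althöfer [1] and Lipton and Young [10] showed that $O(\log n/\epsilon^2)$ pure strategies suffice for additive error $\epsilon$ in a game with $n$ opposing strategies and payoffs in $[0,1]$. Cosson and Massoulié [5] reduce any algorithm for an $n$-point metrical task system to a uniform choice among about $n^2/\epsilon$ algorithms, at a loss of $1+\epsilon$. All these bounds grow with $n$. Search with a fixed number of random bits has recently been studied on the line [15]. We know of no earlier bound for general graphs that is independent of their size.

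### 1.1 Definitions

**Walks:** The graph $G$ is connected and undirected, with positive edge lengths, root $r$ and shortest-path distance $d$. A *walk* starts at $r$, moves at unit speed and visits all nodes. Its first arrival time at $v$ is $C(v)$. We allow a walk to wait or to turn inside an edge, since shortcutting removes such moves.

**Strategies:** A *strategy* is a distribution over walks. Its *ratio* is $\max_{v\ne r}E[C(v)]/d(r,v)$, and $\rho(G)$ is the least ratio of any strategy. A strategy *uses $b$ bits* if it is uniform on a list of $2^b$ walks, with repetitions allowed.

**Trees:** The *tree of* a set $U$ is a fixed minimum spanning tree of $U\cup\{r\}$ under $d$, rooted at $r$. Each node of $U$ has a *parent edge* in it.

Besides Hoeffding's inequality we use two standard facts.

*Bernstein's inequality.* Take $N$ independent variables in $[0,B]$ whose second moments average at most $s^2$. Their average exceeds its mean by $x$ with probability at most $\exp(-Nx^2/(2s^2+2Bx/3))$.

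*The local lemma.* Take events determined by independent variables, each having probability at most $p$ and sharing variables with at most $\Delta$ others. If $ep(\Delta+1)\le1$, some outcome avoids them all, and resampling finds one in an expected polynomial number of steps [11].

## 2 The main idea: Unlucky nodes can hitch a ride

Fix a strategy and *budgets* $D(v)\ge E[C(v)]$ for $v\neq r$. A node has *level* $k$ if $2^{k-1}<D(v)\le2^k$. The following is a standard moat argument (compare [6]).

**Lemma 1** *If all nodes of $U$ have level at most $k$, the tree of $U$ has length at most $8\cdot2^k$.*

**Proof:** For $x>0$, join the nodes of $U\cup\{r\}$ that are within distance $2x$ of each other. Let $\kappa(x)$ count the components not containing $r$. By Kruskal's algorithm the tree has length $2\int\kappa(x)\,dx$.

Stop the walk at time $2^{k+1}$. It reaches each component with probability at least $1/2$. To reach a component not containing $r$, it must pass a point at distance exactly $x$ from that component, and this point is farther than $x$ from all other components.

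Let $\varphi(t)$ be the distance from the walk at time $t$ to $U\cup\{r\}$. Then $\varphi$ takes the value $x$ at least $\kappa(x)/2$ times in expectation. Integrating over $x$ counts the total variation of $\varphi$, which is at most $2^{k+1}$. Hence $\int\kappa\le4\cdot2^k$. □

**Detours.** Mark some nodes of $U$ and take their parent edges. These form a forest. The top node of each of its trees is unmarked or is $r$, and we call it the *anchor*. If each node is marked with probability at most $p$, the length $W$ of the forest has expectation at most $p$ times the length of the tree of $U$.

We add such a forest to a walk in two ways.

- A tree can be toured *on the spot*, when the walk first reaches its anchor. This costs twice its length.
- All trees whose anchors are reached before time $t$ can be served by a *replay*. The walk goes to $r$, repeats its original first $t$ time units while touring those trees, and comes back through $r$. From a point at distance $x$ from $r$, this costs at most $2x+2t+2W$.

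The *old time* of a detour is the moment of the original walk at which it is inserted.

**Stages.** To separate distant levels we use the restarts of Sitters [14]. Let $K=1/\epsilon$ be a power of two. We make *stage $k$* from a walk as follows: follow the walk for time $2^k$, return to $r$, and tour the tree of all nodes of level at most $k$. This closed route has length at most $18\cdot2^k$. It is *responsible* for levels $k-K+1,\dots,k$, and reaches a node of these levels at a time $c(v)\le18\,C(v)$.

For a residue $h$ modulo $K$, run in increasing order the stages $k\equiv h$ that are responsible for some node. Stage $k$ begins by time $36\cdot2^{k-K}$. A node for which it is responsible is therefore reached by time $C(v)+O_k(v)$, where $C$ refers to the walk used for that stage and
$$O_k(v)=36\cdot2^{k-K}+18\cdot2^k\cdot\mathbf 1[C(v)>2^k].$$
For a node of level $j$, the responsible stage runs through $j,\dots,j+K-1$ as $h$ varies. Summing geometric series gives
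$$O_k(v)\le18\,(2^j+C(v)),\qquad \frac1K\sum_{k=j}^{j+K-1}O_k(v)\le36\,\epsilon\,(2^j+C(v)).\tag{1}$$

### 2.1 Simulating an arbitrary strategy

**Theorem 1 (Simulation theorem)** *For every strategy and every $\epsilon\in(0,1)$ there is a list of $O(\epsilon^{-28})$ walks, of length a power of two, whose average arrival time at each node $v$ is at most $(1+\epsilon)E[C(v)]$. Given the strategy as an explicit list, these walks can be found in expected time polynomial in the input size and $1/\epsilon$.*

**Proof:** It suffices to obtain $1+O(\epsilon)$ for small $\epsilon=1/K$. Take $D(v)=E[C(v)]$. Fix a stage $k$, made from a random walk of the strategy, and consider the nodes for which it is responsible. Put $u=2^{k-K}$, which is less than all their budgets, and put $\gamma=\epsilon^3$.

We first remove very late arrivals. Group the nodes by level and by distance from $r$. The distance classes are $[0,\gamma u]$ and the ranges $(2^i\gamma u,2^{i+1}\gamma u]$ up to $2^k$. There are $O(K^2)$ groups.

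In a group of level $j$ whose tree has length $s$, mark the nodes with $c(v)>2^j/\gamma^4$. Each is marked with probability at most $18\gamma^4$. So the forest has length $W\le\gamma^2s$, except with probability $18\gamma^2$. Condition on this bound holding in all groups. Expected arrival times grow by a factor $1+O(\epsilon)$.

Let $t$ be the latest first arrival at an unmarked node of the group, or $0$ if there is none. The route up to time $t$ and the forest together span the group. Thus $s\le t+W$, and $t\ge s/2$. Trees whose anchors are reached at time $\gamma s$ or later are toured on the spot. The others are served by one replay at old time $t$.

If the replay is needed, the group has a node within $\gamma s+W\le2\gamma s$ of $r$. Then all its nodes are within $\max(4\gamma s,\gamma u)$ of $r$, and the replay costs $O(\gamma)(t+u)$. The detours on the spot cost at most $2\gamma^2s$. So the group delays any old time $y$ by $O(\gamma)(y+u)$, and all groups together delay it by $O(\epsilon)(y+u)$. Each marked node is served at old time at most $t\le2^j/\gamma^4$. The new arrival times therefore satisfy
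$$c'(v)=O(2^j/\gamma^4),\qquad E[c'(v)]\le(1+O(\epsilon))E[c(v)]+O(\epsilon u).$$

Now draw $N_0$ independent copies of the modified stage. Mark a node of level $j$ if its average arrival time exceeds $E[c'(v)]+\epsilon2^j$. By Hoeffding's inequality this has probability $\exp(-\Omega(N_0\epsilon^{26}))$.

Regroup the nodes by level $j$ and by $\lfloor E[c'(v)]/(\epsilon2^j)\rfloor$. There are again $O(K^2)$ groups, each with a tree of length at most $8\cdot2^Ku$. For a suitable power of two $N_0=O(\epsilon^{-27})$, the forests of the marked nodes have total length at most $\epsilon u$ with probability at least $1/2$. Resample until they do, and tour them on the spot in every copy. An anchor is $r$ or an unmarked node of the same group. So every node now has average arrival time at most $E[c'(v)]+2\epsilon2^j+2\epsilon u$.

Finally, for each residue $h$ and each $i\le N_0$, concatenate the $i$th copies of the stages $k\equiv h$. Stage $k$ still has length $O(2^k)$, so it begins by time $O(2^{k-K})$. By (1), the average arrival time at $v$ over these $KN_0$ walks is $(1+O(\epsilon))D(v)$. □

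## 3 The Upper Bound for the Search Ratio

Fix a strategy of ratio $\rho\ge1$ and take $D(v)=\rho\,d(r,v)$. Levels are now rings around the root. Let $B_k$ be the set of points of $G$, including points inside edges, within distance $2^k/\rho$ of $r$. A detour made when the walk last leaves $B_k$ does little harm to the nodes inside $B_k$. The next lemma makes this precise.

A *job* of level $k$ consists of a *deadline* $Q>0$ and an anchored forest of length $W\le8\cdot2^k$, whose nodes have level $k$ or equal $r$. Given $\eta\in(0,1]$, its *threshold* and *price* are
$$t=W/\eta+\eta2^k,\qquad z=18\min(t,2^k).$$

**Lemma 2** *Given a walk, a number $\eta\in(0,1]$ and at most $M$ jobs of each level, one can construct a walk with arrival times $C'$ as follows. Let $v$ have level $j$. Suppose that $y=C(v)$, or that $y=\max(C(a),Q)$ for a job with deadline $Q$ containing $v$ in a tree with anchor $a$. Then*
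$$C'(v)\le\big(1+O(M\eta\log(2/\eta))\big)\,y+\sum_{\text{jobs of level}\,\le j}z+\sum_{\text{jobs with deadline}\,<y}z .$$

**Proof:** Consider a job of level $k$. Tour on the spot the trees whose anchors are reached at time $t$ or later. If other trees remain, serve them by one *cleanup*, at the last old time not exceeding $Q$ at which the walk is in $B_k$.

The cleanup is the shorter of two detours. One is a replay. A remaining tree has a node of level $k$ within $t+W$ of $r$, so $B_k$ has radius at most $2(t+W)$. The replay thus costs at most $6(t+W)\le12t$. The other goes to $r$, tours the tree of the whole level and comes back, at cost at most $18\cdot2^k$. So the cleanup costs at most $z$. Detours with equal old times are made in increasing order of level.

The node $v$ is reached at an old time $y_0\le y$ at which the original walk is in $B_j$. A cleanup of level $k>j$ that comes before this visit has old time less than $y_0$. Since $B_j\subseteq B_k$, its deadline must be less than $y_0$. The two sums therefore cover all cleanups that delay $v$.

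A job delays $v$ on the spot only if $t\le y$, which implies $2^k\le y/\eta$. The delay is then at most $2W\le\min(2\eta y,16\cdot2^k)$. Levels with $2^k\le\eta y$ contribute $O(M\eta y)$ in total. The other $O(\log(2/\eta))$ levels contribute at most $2M\eta y$ each. □

There is a second difficulty. Arrival times may have heavy tails, so that their sample averages converge slowly. We cut the tails at a random quantile. A node with a large sampling error then gains enough from the cut to pay for that error.

**Theorem 2 (Upper bound)** *For all sufficiently large $b$ and every graph, any strategy of ratio $\rho$ can be converted into one that uses $b$ bits and has ratio at most $(1+O(b^4\,2^{-b/2}))\rho$. Given the strategy as an explicit list, the conversion takes expected time polynomial in the input size and $2^b$.*

**Proof:** Put $N=2^b$. Let $L\ge2$ be the largest integer with $c_0L^24^L\le N$, where $c_0$ is a large constant. Put $\epsilon=2^{-L}$ and $K=1/\epsilon$. Then $\epsilon=O(b\,2^{-b/2})$, so it suffices to obtain ratio $(1+O(\epsilon L^3))\rho$.

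*Step 1: Cutting the tails.* Independently of the walk, draw $\eta$ from $\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$ so that $\Pr[\eta\ge\theta]=\epsilon/\theta$ for each $\theta$ in this set. Then $E[\eta]\le(L+1)\epsilon$.

For $v$ of level $j$, let $Q_\theta(v)$ be the least number $Q$ of the form $2^{j+i}/\theta$, with integer $i\ge0$, such that $\Pr[C(v)>Q]\le\theta^2$. It is nonincreasing in $\theta$, and Markov's inequality gives $Q_\theta(v)\le2^j/\theta^2$. Dropping $v$ from the notation, put
$$\Psi=\max_\theta\ \theta Q_\theta\ \ge 2^j,\qquad Y=\min(C,Q_\eta).$$
We claim that
$$Y\le\Psi/\epsilon,\qquad E[Y^2]\le(4L+1)\Psi^2,\qquad E[Y]\le E[C]-\frac{\epsilon\Psi}{16}+\frac{\epsilon2^j}{4}.\tag{2}$$

The first bound holds because $Y\le Q_\epsilon$. The second follows from
$$E[Y^2]\le Q_1^2+\sum_{\theta<1}Q_\theta^2\,\Pr[C>Q_{2\theta}].$$

The third is trivial if $\Psi\le4\cdot2^j$. Otherwise let $\theta$ attain the maximum defining $\Psi$. Then $\theta<1/4$ and $Q_\theta>2^j/\theta$. Minimality of $Q_\theta$ gives $\Pr[C>Q_\theta/2]>\theta^2$, and maximality of $\theta Q_\theta$ gives $Q_{4\theta}\le Q_\theta/4$. With probability at least $\theta^2\cdot\epsilon/(4\theta)$, we have both $C>Q_\theta/2$ and $\eta\ge4\theta$. In that event $C-Y\ge Q_\theta/4$. Hence $E[C-Y]\ge\epsilon\Psi/16$, proving (2).

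We now realize the times $Y$ approximately. For each level $k$ and each value $Q$, take the tree of the nodes of level $k$ with $Q_\eta(v)=Q$. Mark those with $C(v)>Q$. Their forest is a job with deadline $Q$. There are at most $L+1$ jobs per level. Each has $E[W\mid\eta]\le8\eta^22^k$, and hence $E[z\mid\eta]=O(\eta2^k)$.

Apply Lemma 2 with $y=Y(v)$. A job with deadline less than $Y$ has $2^k\le\eta Y$, so the last sum in the lemma is $O(L)\eta Y$. Therefore $C'\le Y+X$, where
$$X=O(L^2)\,\eta Y+\sum_{\text{jobs of level}\,\le j}z .$$
We have $\eta Y\le\Psi$ and $E[\eta Y]\le E[\eta]E[C]$. It follows that
$$X=O(L^2\Psi)=O(\Psi/\epsilon),\qquad E[X]=O(\epsilon L^3)\,2^j.\tag{3}$$

*Step 2: Sampling.* Build $N$ walks from stages, using residue $i\bmod K$ for walk $i$. Make every stage of every walk from a fresh independent sample of the strategy of Step 1.

Walk $i$ reaches $v$ by time $A_i=Y_i+R_i$. Here $Y_i$ is the value of $Y$ in the responsible stage, and $R_i$ is the value of $X$ there plus the overhead $O_k(v)$, computed with $C'$. The $A_i$ are independent. By (1)–(3), we have $A_i=O(\Psi/\epsilon)$, and the means $E[R_i]$ average $O(\epsilon L^3)2^j$. So the second moments of the $A_i$ average $O(L\Psi^2+L^3\Psi2^j)$.

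Put $x=\epsilon\Psi/16+\epsilon L^32^j$. Call $v$ *unlucky* if the average of the $A_i$ exceeds its mean by more than $x$. In Bernstein's inequality we have $s^2=O(Lx^2/\epsilon^2)$ and $Bx=O(x^2/\epsilon^2)$. Thus, for large $c_0$,
$$\Pr[v\text{ is unlucky}]\le\exp(-\Omega(N\epsilon^2/L))\le\epsilon^{10}.$$
For a lucky node, the term $\epsilon\Psi/16$ in $x$ cancels the gain in (2). Its average arrival time is at most $(1+O(\epsilon L^3))D(v)$.

*Step 3: Repair.* Split each level into $K$ groups, within which budgets differ by a factor of at most $1+\epsilon$. Mark the unlucky nodes in the trees of these groups. Let $W_k$ be the length of the resulting forest in level $k$. Then $E[W_k]\le8\epsilon^92^k$, so the event $W_k>\epsilon^42^k$ has probability at most $8\epsilon^5$.

This event depends only on the stages responsible for level $k$. It therefore shares samples with at most $2K-2$ other such events. By the local lemma we can choose the samples so that $W_k\le\epsilon^42^k$ for all $k$.

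Apply Lemma 2 to each of the $N$ walks with $\eta=\epsilon^2$. Use one job per level, consisting of this forest and the deadline $Q=\epsilon2^k$. Its price is at most $36\epsilon^22^k=36\epsilon Q$. The bound of the lemma becomes $(1+O(\epsilon))y+O(\epsilon^22^j)$.

For a lucky node take $y=C(v)$. For an unlucky node take $y=\max(C(a),\epsilon2^j)$. Its anchor $a$ is the same in all $N$ walks, and is either $r$ or a lucky node with $D(a)\le(1+\epsilon)D(v)$. Averaging over the walks gives at most $(1+O(\epsilon L^3))D(v)$ in both cases. □

## 4 The Lower Bound

**Theorem 3 (Lower bound)** *There is a constant $c>0$ such that, for all sufficiently large $N$, some graph $G$ with edge lengths in $[1,4]$ has the following property. Every strategy supported on at most $N$ walks has ratio at least $\big(1+c/\sqrt{N\log N}\big)\rho(G)$.*

Put $m=N^2$, and call the points of $\{\pm1\}^m$ *labels*. In our graph, every good walk will encode a *dictator*, that is, a function $x\mapsto x_j$. For a label $x$, the sign $x_j$ decides which of two nodes is visited early and which late. A mixture of $N$ dictators has typical bias $\Omega(1/\sqrt N)$. We then show that changing the timing of the walks cannot cheaply hide this bias.

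### 4.1 Walks that encode dictators

We use the following test for $f:\{\pm1\}^m\to\{\pm1\}$ (see [12, Section 7.1]). Choose $x,y$ uniformly. Choose $x',y',z'$ by drawing each coordinate triple uniformly from the six nonconstant triples. Accept if $f(x)f(y)=f(xy)$ and $f(x'),f(y'),f(z')$ are not all equal. There are $24^m$ equally likely outcomes, and each of the six queries is uniform. Dictators always pass.

If $f$ fails with probability $\omega$, then it differs from some dictator on at most an $18\omega$ fraction of labels. Indeed, by the linearity test theorem [3, 12], $f$ differs from some parity $\prod_{j\in S}x_j$ on at most an $\omega$ fraction. If $|S|\ne1$, this parity fails the second check with probability $\frac14+\frac34(-\frac13)^{|S|}\ge\frac29$. Then $\omega\ge\frac29-3\omega$, so $18\omega\ge1$.

**Stations and links.** Next we make a constraint system of bounded degree. Its variables are *links*, each having a label and a value $\pm1$. Each link joins two *stations*, and each station permits certain settings of its links. Let $T=N\,2^{mN}24^m$.

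- There are $T$ *test stations*, equally many for each outcome of the test. Each has six links, labelled by the queries, and permits the accepting settings.
- There are $T$ *probe links*, with labels $x^1,\dots,x^T$. The indices are divided into *blocks* of $N$ consecutive ones, and each $N$-tuple of labels occurs in equally many blocks. Probe $t$ has at one end a station $q_t$, which has no other link and permits both values.
- Each of these $7T$ links has its own *copy station* at its other end. The copy station of probe $t$ is $p_t$. Copy stations with the same label $x$ are joined by further links labelled $x$. These form a bounded-degree expander, in which any set $S$ of at most half the stations has at least $|S|$ outgoing links. A copy station requires all its links to be equal.

Number the $9T$ stations so that $p_1,\dots,p_T$ come first and $q_1,\dots,q_T$ come last. For each $j$, giving every link with label $x$ the value $x_j$ satisfies all stations.

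**The graph $H$.** We first build a directed graph. For each link $e$ and sign $\sigma$ there is a *box* $(e,\sigma)$. It has vertices $a_l,b_l$ and arcs
$$a_l\to a_{l+1},\qquad a_l\to b_l,\qquad b_{l+1}\to b_l,$$
where $l$ runs modulo a sufficiently large constant. There are also vertices $s_1,\dots,s_{9T+1}$.

For each permitted setting of station $c$, add a *track*. This is a sequence of arcs leading from $s_c$ through one box of each link of $c$ and on to $s_{c+1}$. If the setting gives $e$ the value $\sigma$, the track passes box $(e,\sigma)$ when $c$ is the lower-numbered end of $e$, and box $(e,-\sigma)$ otherwise. It enters at $a_l$ and leaves from $b_l$, for an index $l$ of that box reserved for this track.

To get the undirected graph $H$, replace each vertex $v$ by a path $v^{\rm in},v,v^{\rm out}$, and each arc $v\to w$ by the edge $v^{\rm out}w^{\rm in}$. Let $n=\Theta(T)$ be the number of nodes of $H$. We identify station $c$ with the node $s_c$.

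Each dictator $j$ gives a Hamiltonian path of $H$. It follows the tracks of the settings given by $j$, and crosses each box in the order $a_l,a_{l+1},\dots,a_{l-1},b_{l-1},\dots,b_l$. Call these $m$ paths *canonical*. The number $\kappa_c$ of nodes in the triple of $s_c$ and in the boxes of a track of $c$ is $O(1)$, and does not depend on the track. So $s_c$ has the same rank in all canonical paths.

For any ordering of the nodes of $H$, let $u(v)$ be the rank of $v$ divided by $n$. A *break* is a consecutive pair that is not an edge of $H$. Fix a node $v_t^\sigma$ in the box of probe $t$ with sign $\sigma$.

**Lemma 3** *For every ordering with $J-1$ breaks there is a $j\le m$ such that:*

*(a) $|u(s_{c+1})-u(s_c)|=O(1/n)$ for all but $O(J)$ stations $c$;*

*(b) $\sum_vu(v)^2=\sum_c\kappa_cu(s_c)^2\pm O(J)$;*

*(c) $u(v_t^-)-u(v_t^+)=x^t_j\,(u(q_t)-u(p_t))\pm O(1/n)$ for all but $O(J)$ probes $t$.*

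**Proof:** Call a node *regular* if it has two neighbours in the ordering and both are adjacent to it in $H$. At most $2J$ nodes are not regular. Call an arc *used* if the ends of its edge are consecutive. A vertex whose three nodes are regular has exactly one used arc in and one used arc out.

In a box whose nodes are all regular, the following statements are therefore equivalent, each to the next:

- a track arc into $a_{l+1}$ is used;
- $a_l\to a_{l+1}$ is unused;
- $a_l\to b_l$ is used;
- $b_{l+1}\to b_l$ is unused;
- a track arc out of $b_{l+1}$ is used.

At least one track enters such a box, since otherwise its $a$-cycle would be used in full. If exactly one enters, the box is crossed as in a canonical path.

Call station $c$ *sound* if all nodes are regular in the triples of $s_c$ and $s_{c+1}$ and in both boxes of each of its links. Then exactly one of its tracks is used, that track is used in full, and no arc of its other tracks is used. If both ends of a link are sound, their two tracks must cover both of its boxes. Hence they give the link the same value, and each box is entered once.

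All but $O(J)$ stations are sound and are linked only to sound stations. For such a station, the track and its boxes form a consecutive run between $s_c$ and $s_{c+1}$. The corresponding sets of $\kappa_c$ nodes are disjoint and cover all but $O(J)$ nodes. This proves (a) and (b).

Give each unsound station any permitted setting. Only $O(J)$ links have ends that disagree. Let $f(x)$ be the majority value among the copy stations with label $x$. By expansion, only $O(J)$ copy stations disagree with $f$. So $f$ fails the tests of only $O(J)$ test stations, and differs from some dictator $j$ on an $O(J/T)$ fraction of labels.

All labels are equally frequent among the probes. Thus for all but $O(J)$ probes, the run of $p_t$ contains the box with sign $x^t_j$, and the run of $q_t$ contains the other box. This proves (c). □

### 4.2 Proof of Theorem 3

**The graph $G$.** Take $H$ and two disjoint cliques $A$ and $Z$ of $2n$ nodes each, all with unit edges. Consider the following random order: first $A$ in uniformly random order, then a uniformly random canonical path, then $Z$ in uniformly random order. Let $P^*(v)$ be the expected position of $v$ in it.

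Add a root $r$, joined to each $v$ by an edge of length $P^*(v)/\rho_0$, where $\rho_0=n+\frac12$. These lengths lie in $[1,4]$. Within each of $A$, $H$ and $Z$ they differ by less than $1$, so they equal $d(r,v)$. Nonadjacent nodes are at distance at least $2$. Following the random order, and passing through $r$ between its three parts, shows that $\rho(G)\le\rho_0+O(1)$.

Suppose that $N$ walks, with probabilities $\alpha_1,\dots,\alpha_N$, have ratio at most $(1+\delta)\rho(G)$. We show that $\delta=\Omega(1/\sqrt{N\log N})$, and may assume $1/N\le\delta\le1$. Note that $n\ge N^2$. Let $P(v)$ be the position of $v\neq r$ in the order of first visits. Then
$$E[P(v)]\le E[C(v)]\le P^*(v)+O(\delta n).\tag{4}$$

**The walks have few breaks.** Summing (4) over all nodes, over $A$, and over $A\cup H$ shows that each of the following has expectation $O(\delta n^2)$:

- the sum $\sum_v(C(v)-P(v))$;
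- the number of pairs in which a node of $H$ precedes a node of $A$;
- the number of pairs in which a node of $Z$ precedes a node of $H$.

Each walk induces an ordering of $H$. Let $u$ and $J$ refer to this ordering. After the first node of a break, the walk needs time at least $2$ to reach its next new node. If at least $n$ nodes remain, this adds at least $n$ to the first quantity. Otherwise more than $n$ nodes of $Z$ precede that node, and it contributes at least $n$ to the third. Hence $E[J]=O(\delta n)$.

**The stations are nearly on time.** Let $\bar u(v)$ be the average of $u(v)$ over the canonical paths, so that $n\bar u(v)=P^*(v)-2n$. In any walk, $nu(v)$ is at most $P(v)-2n$ plus the number of nodes of $A$ after $v$. By (4) and the second bound above, the positive parts of $E[u(v)]-\bar u(v)$ sum to $O(\delta n)$. These differences sum to zero, so
$$\sum_{v\in H}|E[u(v)]-\bar u(v)|=O(\delta n).\tag{5}$$

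The sum $\sum_vu(v)^2$ is the same for all orderings. Applying Lemma 3(b) to our walks and to a canonical path gives
$$\sum_c\kappa_c\big(E[u(s_c)^2]-\bar u(s_c)^2\big)=O(\delta n).$$
Subtracting $2\sum_c\kappa_c\bar u(s_c)\big(E[u(s_c)]-\bar u(s_c)\big)$ and using (5), we get
$$\sum_c\kappa_c\,E\big[(u(s_c)-\bar u(s_c))^2\big]=O(\delta n).$$

Put $g_t=\bar u(q_t)-\bar u(p_t)$. It is at least an absolute constant $g>0$, because at least $7T$ stations lie between $p_t$ and $q_t$. For walk $i$, put $w_i(t)=u_i(q_t)-u_i(p_t)-g_t$. Then $|w_i(t)|\le2$ and
$$\sum_i\alpha_i\sum_tw_i(t)^2=O(\delta n).\tag{6}$$

**The bias must be cancelled.** Let $j(i)$ be the dictator that Lemma 3 assigns to walk $i$. The canonical paths give
$$\bar u(v_t^-)-\bar u(v_t^+)=g_t\cdot\frac1m\sum_jx^t_j\pm O(1/n).$$
Over the probes, the absolute value of $\frac1m\sum_jx^t_j$ averages at most $1/\sqrt m\le\delta$. So (5) and Lemma 3(c) imply
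$$\sum_t\Big|\sum_i\alpha_i\,x^t_{j(i)}\,(g_t+w_i(t))\Big|=O(\delta n).\tag{7}$$

Let $F(x)=\sum_i\alpha_ix_{j(i)}$, and let $\Phi=E_x|F(x)|$ for a uniform label $x$. Since $E_x[F^2]\ge1/N$ and $E_x[F^4]\le3E_x[F^2]^2$, Hölder's inequality gives $\Phi\ge1/\sqrt{3N}$.

Put $\mu_i=E_x[x_{j(i)}\operatorname{sgn}F(x)]$. Then $0\le\mu_i\le1$, because $F$ is nondecreasing in each coordinate, and $\sum_i\alpha_i\mu_i=\Phi$. Put $\xi_i(t)=x^t_{j(i)}\operatorname{sgn}F(x^t)-\mu_i$. Multiplying the $t$th inner sum of (7) by $\operatorname{sgn}F(x^t)$ gives
$$\sum_tg_t|F(x^t)|+\sum_i\alpha_i\mu_i\sum_tw_i(t)+\sum_i\alpha_i\sum_t\xi_i(t)w_i(t)\le O(\delta n).\tag{8}$$

The first term is at least $gT\Phi$. Since $\mu_i|w|\le\mu_ig/2+w^2/(2g)$, the second is at least $-gT\Phi/2-O(\delta n)$, by (6).

**The timing cannot cancel it cheaply.** It remains to bound the third term of (8). Fix $i$ and put $\lambda=\sqrt{6\ln N}$. In a uniformly random block, the $\xi_i(t)$ are independent, have mean zero, and lie in an interval of length $2$. By Hoeffding's inequality and a union bound, all but a $2/N$ fraction of the blocks satisfy
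$$\Big|\sum_{t\in I}\xi_i(t)\Big|\le\lambda\sqrt{|I|}\quad\text{for every interval }I\text{ in the block}.$$
The exceptional blocks contribute $O(T/N)=O(\delta n)$ to $\sum_t\xi_i(t)w_i(t)$.

Cut the other blocks after each $t$ for which Lemma 3(a) fails at $p_t$ or at $q_t$. This leaves at most $T/N+O(J_i)$ intervals. On each interval $I$, the function $w_i$ changes by $O(1/n)$ per step. It therefore stays within $O(N/n)$ of $w_I$, its value of least absolute size on $I$. By Cauchy–Schwarz, these intervals contribute in absolute value at most
$$\lambda\sum_I\sqrt{|I|}\,|w_I|+O(N)\ \le\ \lambda\sqrt{T/N+O(J_i)}\,\Big(\sum_tw_i(t)^2\Big)^{1/2}+O(N).$$

Average over $i$ with weights $\alpha_i$ and apply Cauchy–Schwarz again. By (6) and $E[J]=O(\delta n)$, the third term of (8) has absolute value $O(\lambda\delta n)$.

Thus $gT\Phi/2=O(\lambda\delta n)$. Since $n=\Theta(T)$ and $\Phi\ge1/\sqrt{3N}$, we conclude that $\delta=\Omega(1/\sqrt{N\log N})$. □

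## Acknowledgements

Charging each node for its parent edge goes back to Bird [4]. The stages follow Sitters [14], and the cut in Section 3 was suggested by truncation in robust mean estimation [7]. The boxes are modelled on Karp's reduction to directed Hamiltonian circuit [8]. The use of expanders to copy variables is due to Papadimitriou and Yannakakis [13].
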